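# The black-box complexity of reusing factorizations in weighted least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a weighted least squares problem whose normal matrix has already been factored for $k$ earlier diagonal weights. The cost of a method is its number of matrix-vector products and solves with the old factors, in exact arithmetic and for the worst constraint matrix. We relate this cost to a zero-sum game that depends on the weights alone. Among deterministic methods, conjugate gradients with the best single old factor and a low rank correction is optimal up to an absolute constant, for all weights and every accuracy $\epsilon\le 1/9$. Its cost at fixed accuracy is given by the pure strategies of the game. We give a randomized method that combines the old factors and attains the cost $\mathcal R$ given by mixed strategies. For some weights of order $n$ it needs $O(\log(1/\epsilon))$ calls, while every deterministic method needs $\Omega(\sqrt n)$. At a fixed small accuracy, no randomized method improves on it by more than a factor $O(\sqrt{\log \mathcal R})$, provided that $\mathcal R$ exceeds a constant multiple of $\log 2k$.

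**Key Words.** Weighted linear least squares, Preconditioners, Low rank corrections, Randomized algorithms, Oracle complexity.

## 1 Introduction

An interior-point method solves many least squares problems that share one matrix $A$ and differ in their weights. A factorization of the normal matrix usually costs far more than a solve with its factors. Baryamureeba, Steihaug and Zhang [1] therefore keep an old factorization, correct it in the columns whose weights have changed most, and use the result as a preconditioner.

We ask whether any method can make better use of old factorizations, in particular when several have been stored. We count products with $A$ or $A^T$ and solves with old normal matrices, treating these operations as exact black boxes. The weights are fixed but arbitrary, and the worst case is taken over $A$ and the data.

The answer is expressed through a game. One player picks a corrected old weight and pays for the rank of the correction. The other picks a column and collects the mismatch between the chosen weight and the current weight in that column. Let $\mathcal D$ and $\mathcal R$ be the least costs that the first player can guarantee with pure and with mixed strategies. We prove three results.

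1. Deterministic methods gain at most a constant factor from combining factorizations. For every accuracy $\epsilon\le1/9$, the method of [1] with the best old factor, scaling and rank is optimal up to an absolute constant. At fixed accuracy the complexity is $\Theta(\mathcal D)$ (Theorem 4.1 and Corollary 4.1).
2. A randomized method needs only $O(\mathcal R\log(1/\epsilon))$ calls (Theorem 3.1). With $k$ factorizations, $\mathcal D/\mathcal R$ can be of order $k$, and no larger.
3. If $\mathcal R\ge C\log 2k$ for an absolute constant $C$, every randomized method needs $\Omega(\mathcal R/\sqrt{\log\mathcal R})$ calls to reach a small absolute constant accuracy (Theorem 5.1).

Section 2 describes the model and earlier work. Section 3 introduces the game and the randomized method. Sections 4 and 5 contain the lower bounds.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\|z\|_G^2=z^TGz$, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. A *weight* is a positive definite diagonal matrix of order $n\ge2$.

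## 2 The Problem

Let $G$ be the current weight and $H_1,\dots,H_k$ the old weights. For $A\in\Re^{m\times n}$ of rank $m$ and $h\in\Re^n$, let

$$y_*=\arg\min_y\|A^Ty-h\|_G,\qquad s_*=A^Ty_*. \tag{1}$$

A *method* knows $m$, $h$ and the weights. It learns about $A$ only through *calls* of the forms

$$x\mapsto Ax,\qquad y\mapsto A^Ty,\qquad b\mapsto (AH_iA^T)^{-1}b .$$

The first two are *products* and the third is a *solve*. Each call may depend in any measurable way on the earlier answers and, for a randomized method, on a random seed. All other computation is free.

The output $s\in\Re^n$ has *accuracy* $\epsilon$ if

$$\|s-s_*\|_G\le\epsilon\|s_*\|_G. \tag{2}$$

For $s=A^Ty$, this is the usual energy norm criterion for the normal equations. We do not require $s$ to have this form, which makes the lower bounds stronger.

Replacing $A,h,s,H_i$ by $AG^{1/2},G^{1/2}h,G^{1/2}s,G^{-1}H_i$ preserves the calls and the accuracy. **In all proofs we therefore take $G=I$.**

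Correcting a normal matrix in a few columns goes back to Karmarkar [10]. Wang and O'Leary [16] combine such corrections with adaptive rules for refactoring. Bridson and Greif [3] use several preconditioners in one conjugate gradient iteration, and Zahm and Nouy [18] interpolate between stored inverses. Knyazev and Lashuk [11] analyze conjugate gradients when an adversary varies the preconditioner. In our model the method is arbitrary and selects the preconditioners itself.

Lower bounds for linear systems accessed through products are classical for deterministic methods [13]. Randomized lower bounds are given by Braverman, Hazan, Simchowitz and Woodworth [2], Dereziński, Epperly and Meyer [6], and Wu and Fang [17]. A single preconditioner can be absorbed into the matrix by a change of variables. Several cannot, because the normal matrices need not be simultaneously diagonalizable, so those bounds do not cover the present model.

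## 3 A Randomized Class of Preconditioners

### 3.1 The Preconditioners

For an old weight $H$, a number $\theta>0$ and an index set $\mathcal Q$, define the weight $K$ by

$$K_{jj}=\begin{cases}G_{jj}&\text{if } j\in\mathcal Q,\\ \theta H_{jj}&\text{otherwise.}\end{cases} \tag{3}$$

Apart from $\theta$, this is the construction in [1]. Let $\mathcal K_q$ be the set of all such $K$ with $H\in\{H_1,\dots,H_k\}$ and $|\mathcal Q|\le q$. To prepare $K$, we fetch the columns of $A$ indexed by $\mathcal Q$ and solve with each of them, using at most $2q$ calls. The Sherman-Morrison-Woodbury formula then applies $(AKA^T)^{-1}$ to any vector with one solve.

Let $\gamma_1\le\dots\le\gamma_n$ be the sorted ratios $G_{jj}/H_{jj}$, and put

$$\kappa_q(H)=\frac{\gamma_{n-q}}{\gamma_{q+1}},\qquad \rho_q(H)=\frac{\sqrt{\kappa_q(H)}-1}{\sqrt{\kappa_q(H)}+1},$$

with $\kappa_q(H)=1$ when $2q\ge n$. Correct the $q$ largest and $q$ smallest ratios and take $\theta=\sqrt{\gamma_{q+1}\gamma_{n-q}}$, or take $K=G$ if $2q\ge n$. This gives $K\in\mathcal K_{2q}$ with

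$$\kappa_q(H)^{-1/2}K\preceq G\preceq\kappa_q(H)^{1/2}K. \tag{4}$$

As in [1], the preconditioned matrix $(AKA^T)^{-1}AGA^T$ then has spectral condition number at most $\kappa_q(H)$.

The mismatch of $K$ in column $j$ is

$$\phi_j(K)=\frac12\left(\frac{K_{jj}}{G_{jj}}+\frac{G_{jj}}{K_{jj}}\right)\ge1.$$

For a finitely supported probability distribution $\pi$ on $\mathcal K_q$, let $\mu(\pi)=\max_j\mathbb E_{K\sim\pi}\,\phi_j(K)$. The pure and mixed costs are

$$\mathcal D=\inf_{q\ge0,\ K\in\mathcal K_q}\{q+\max_j\phi_j(K)\},\qquad \mathcal R=\inf_{q\ge0,\ \pi\text{ on }\mathcal K_q}\{q+\mu(\pi)\}. \tag{5}$$

The next lemma compares them with the bound (4) and with each other.

**Lemma 3.1** *The cost $\mathcal D$ is within a factor 2 of $\min_{i,q}\{q+\sqrt{\kappa_q(H_i)}\}$. Moreover, $\mathcal R\le\mathcal D\le8k\mathcal R$.*

**Proof:** By (4), $\mathcal D\le2q+\sqrt{\kappa_q(H_i)}$. If $j,l\notin\mathcal Q$ in (3), the arithmetic-geometric mean inequality gives

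$$\phi_j(K)+\phi_l(K)\ge\sqrt{H_{jj}/H_{ll}}. \tag{6}$$

A set of $q<n/2$ indices misses one of the $q+1$ largest ratios and one of the $q+1$ smallest. Hence $\max_j\phi_j(K)\ge\frac12\sqrt{\kappa_q(H)}$, which also holds for $2q\ge n$. This proves the first assertion.

Point masses give $\mathcal R\le\mathcal D$. Given $\pi$ on $\mathcal K_q$, some $H_i$ is used with probability at least $1/k$. Condition on this event, so that $\mathbb E\phi_j\le k\mu(\pi)$ for all $j$. At most $4q$ indices belong to $\mathcal Q$ with probability above $1/4$. Any two other indices are both uncorrected with probability at least $1/2$. By (6), $\sqrt{\kappa_{4q}(H_i)}\le4k\mu(\pi)$, and so $\mathcal D\le8q+4k\mu(\pi)$. ■

### 3.2 Using the Preconditioners

A small value of $\mu(\pi)$ does not make any individual $K$ a good preconditioner. We need an iteration whose progress depends linearly on the mismatches $\phi_j(K)$, so that they can be averaged.

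**Algorithm 3.1** *Restarted splitting with a random old factorization*

Given $\pi$ on $\mathcal K_q$, set $s=0$ and $T=\lceil2\mu(\pi)\rceil$. One *stage* consists of the following steps.

1. Draw $K$ from $\pi$, independently of earlier stages, and prepare it. Set $s_0=s$.
2. For $t=0,\dots,T-1$, compute
$$\begin{aligned}y_t&=(AKA^T)^{-1}A\big(Gh+(K-G)s_t\big),\\ s_{t+1}&=(K+G)^{-1}\big(2KA^Ty_t-(K-G)s_t\big).\end{aligned}$$
3. Set $s=(s_1+\dots+s_T)/T$.

Step 2 is Peaceman-Rachford splitting [12] in the metric $K$. It is known in the theory of composites as the scheme of Eyre and Milton [7]. Random preconditioners analyzed in expectation appear in Cohen, Kyng, Pachocki, Peng and Rao [5], where they are obtained by sampling the current matrix. Here we use only the first moments of $K$ and $K^{-1}$.

**Theorem 3.1** *A stage of Algorithm 3.1 takes at most $2q+3\lceil2\mu(\pi)\rceil$ calls. For every $A$ and $h$, the vector $s$ after $r$ stages satisfies*

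$$\mathbb E\|s-s_*\|_G^2\le4^{-r}\|s_*\|_G^2.$$

*Hence, for $0<\epsilon\le1/2$, accuracy $\epsilon$ can be reached with probability at least $3/4$ in $O(\mathcal R\log(1/\epsilon))$ calls.*

**Proof:** Each inner step uses two products and one solve. Let $e_t=s_t-s_*$, $w=A^T(y_t-y_*)$ and $x=Kw-(K-I)e_t$. Since $Ah=As_*$, step 2 gives

$$Ax=0,\qquad (K-I)e_t=Kw-x,\qquad (K+I)e_{t+1}=Kw+x.$$

Thus $w^Tx=0$, and $Kw-x$ and $Kw+x$ have the same $K^{-1}$-norm. With $\Phi=\frac12(K+K^{-1})\succeq I$, this says that $e_{t+1}^T(\Phi+I)e_{t+1}=e_t^T(\Phi-I)e_t$. Equivalently,

$$2\|e_{t+1}\|^2=e_t^T(\Phi-I)e_t-e_{t+1}^T(\Phi-I)e_{t+1}.$$

Summation and convexity show that, at the end of the stage,

$$\|s-s_*\|^2\le\frac1T\sum_{t=1}^T\|e_t\|^2\le\frac{e_0^T\Phi e_0}{2T}.$$

The vector $e_0$ is independent of $K$, and $\mathbb E\Phi\preceq\mu(\pi)I$. Each stage therefore reduces the mean square error by a factor of at least 4. The last assertion follows from (5) and Markov's inequality. ■

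If $y_*$ itself is wanted, choose $K$ in the support of $\pi$ with $\sum_j\phi_j(K)\le n\mu(\pi)$ and compute $y=(AKA^T)^{-1}AKs$. Then $A^Ty$ is a $K$-orthogonal projection of $s$, so $\|A^Ty-s_*\|_G\le2n\mu(\pi)\|s-s_*\|_G$. A further $\lceil\log_2(2n\mu(\pi))\rceil$ stages compensate for this factor.

## 4 Deterministic Methods

We use an adversary that maintains two orthogonal subspaces: $\mathcal V$, known to lie in the row space of $A$, and $\mathcal V'$, known to lie in its null space. The following lemma shows how to answer a solve while keeping $h$ far from $\mathcal V+\mathcal V'$.

**Lemma 4.1** *Let $G=I$, let $H$ be a weight, and let $f,h\in\Re^n$. Suppose that $\mathcal V\perp\mathcal V'$, $2\dim(\mathcal V+\mathcal V')+4\le q$ and $n\ge2q+2$. Then there are $w,w'$ with $f=w+H^{-1}w'$ such that $\mathcal V_+=\mathcal V+\operatorname{span}(w)$ and $\mathcal V'_+=\mathcal V'+\operatorname{span}(w')$ are orthogonal and*

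$$\operatorname{dist}(h,\mathcal V_++\mathcal V_+')\ge\rho_q(H)\operatorname{dist}(h,\mathcal V+\mathcal V').$$

**Proof:** Write $\kappa=\kappa_q(H)$ and $M=H^{-1}$. Rescaling $H$ only rescales $w'$. We may thus assume that the $q+1$ smallest eigenvalues of $M$ are at most $\kappa^{-1/2}$ and the $q+1$ largest are at least $\kappa^{1/2}$.

Let $\mathcal E=(\mathcal V+\mathcal V')^\perp$. The map $(v,v',p)\mapsto(v+p)+M(v'+p)$ from $\mathcal V\times\mathcal V'\times\mathcal E$ to $\Re^n$ is injective, because the inner product of the image with $v'+p$ is $\|p\|^2+\|v'+p\|_M^2$. It is therefore onto, and we can write

$$f=(v+p)+M(v'+p).$$

If $p=0$, take $w=v$ and $w'=v'$. Assume now that $p\ne0$.

Requiring both $z$ and $Mz$ to be orthogonal to $\mathcal V,\mathcal V',p,h$ imposes at most $q$ linear conditions on $z$. There is a nonzero solution $z_1$ in the span of the $q+1$ lowest eigenvectors of $M$, and a nonzero solution $z_2$ in the span of the $q+1$ highest. These vectors are orthogonal, with $\|Mz_1\|\le\|z_1\|$ and $\|Mz_2\|\ge\|z_2\|$. Hence some nonzero combination $z$ satisfies $\|Mz\|=\|z\|$.

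Put $c=2\sqrt\kappa/(\kappa+1)$. Every eigenvalue $\lambda$ involved in $z$ satisfies $\lambda\le\frac c2(1+\lambda^2)$, so $z^TMz\le c\|z\|^2$. Scale $z$ so that $z^TMz=\|p\|^2$, and set

$$w=v+(p-Mz),\qquad w'=v'+(p+z).$$

Then $f=w+Mw'$. The vectors $p-Mz$ and $p+z$ lie in $\mathcal E$ and are orthogonal. Each has squared norm at least $(1+1/c)\|p\|^2$. If $r$ is the projection of $h$ on $\mathcal E$, each has inner product $r^Tp$ with $r$. The new squared distance is therefore at least

$$\|r\|^2-\frac{2(r^Tp)^2}{(1+1/c)\|p\|^2}\ge\frac{1-c}{1+c}\|r\|^2=\rho_q(H)^2\|r\|^2.\ \blacksquare$$

Theorem 4.1 allows the method more freedom than Section 2 does. It may factor at any weights it chooses, and it may use information collected on earlier problems.

**Theorem 4.1** *Let $N\ge0$, $q=6N$, $n\ge2q+2$ and $2N<m<n-N$. Consider a deterministic method that makes at most $N$ calls, some of them possibly before $h$ is disclosed. Each solve may use an arbitrary, adaptively chosen weight. Then there are $A$ and $h\ne0$ for which the output satisfies*

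$$\|s-s_*\|_G\ge\frac13\,\|h\|_G\prod_t\rho_q(H^{(t)}), \tag{7}$$

*where $H^{(t)}$ runs over the weights in the solves made after $h$ is disclosed.*

**Proof:** Fix an auxiliary weight $H_0$ with $\rho_q(H_0)^N\ge2/3$. Besides $\mathcal V$ and $\mathcal V'$, the adversary keeps a subspace $\mathcal Y\subseteq\Re^m$ and a linear bijection $B:\mathcal Y\to\mathcal V$ with $\|By\|_{H_0}=\|y\|$. All three subspaces are initially zero. Whenever $\mathcal V$ grows, $B$ is extended isometrically.

Call $A$ *compatible* if $AH_0A^T=I$, $A^T$ agrees with $B$ on $\mathcal Y$, and $A\mathcal V'=0$. By extending $B$, we see that every $m$-dimensional subspace containing $\mathcal V$ and orthogonal to $\mathcal V'$ is the row space of a compatible matrix. The following answers are correct for every matrix that is compatible after the call.

- *Product $A^Ty$.* If $y\notin\mathcal Y$, add to $\mathcal V$ a nonzero vector orthogonal to $\mathcal V,\mathcal V',h$, and extend $B$ to $\mathcal Y+\operatorname{span}(y)$. Answer $By$. The distance from $h$ to $\mathcal V+\mathcal V'$ is unchanged.
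- *Product $Ax$.* Apply Lemma 4.1 with $H_0$ and $f=H_0^{-1}x$. Then $x=H_0w+w'$, so $Ax=B^{-1}w$.
- *Solve with weight $H$ and vector $b$.* Determine $A^Tb$ by the first rule. Apply Lemma 4.1 with $H$ and $f=H^{-1}H_0A^Tb$. Then $b=AH_0A^Tb=AHw$, so the answer is $B^{-1}w$.

A call adds at most two dimensions to $\mathcal V$ and one to $\mathcal V'$. Whenever the lemma is applied, $\dim(\mathcal V+\mathcal V')\le3N-2$, so its hypothesis holds.

Until $h$ must be disclosed, the adversary uses $h=0$ in these rules. It then chooses $h\ne0$ orthogonal to $\mathcal V+\mathcal V'$. After the last call, let $r$ be the component of $h$ orthogonal to $\mathcal V+\mathcal V'$. By Lemma 4.1,

$$\|r\|\ge\frac23\|h\|\prod_t\rho_q(H^{(t)}).$$

Since $2N<m<n-N$, one compatible matrix has $r$ in its row space and another has $r$ in its null space. Their vectors $s_*$ differ by $r$, and the method gives the same output for both. For one of them the error is at least $\|r\|/2$. ■

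The rate in (7) is sharp. Starting from zero, $t$ steps of conjugate gradients with the preconditioner in (4) give accuracy $2\rho_q(H)^t$ [9]. Suppose that the extreme ratios of each old weight occur more than $6N$ times, so that $\rho_{6N}(H_i)=\rho_0(H_i)$. Then no deterministic method with at most $N$ calls, of which $t$ are solves with old factors, improves on the bound $2\min_i\rho_0(H_i)^t$ by more than a factor 6.

For general weights we obtain the following characterization.

**Corollary 4.1** *Let $0<\epsilon\le1/9$, and let*

$$T(\epsilon)=\min\{q+t:\ q\ge0,\ t\ge1,\ \rho_q(H_i)^t\le\epsilon\text{ for some } i\},$$

*where $q$ and $t$ are integers. The least number of calls with which a deterministic method reaches accuracy $\epsilon$ for all $m$, $A$ and $h$ lies between $T(\epsilon)/8$ and $8T(\epsilon)$. The upper bound is attained by conjugate gradients with a preconditioner of the form (3). For fixed $\epsilon$, $T(\epsilon)=\Theta(\mathcal D)$.*

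**Proof:** Take $i,q,t$ attaining the minimum and $K$ as in (4). After $2t$ steps the accuracy is $2\epsilon^2\le\epsilon$. Including preparation, the right hand side and the output, this takes at most $4q+6t+2\le8T(\epsilon)$ calls.

Conversely, suppose that $N$ calls suffice. Since $\|s_*\|\le\|h\|$, Theorem 4.1 excludes $N=0$. Let $\rho=\min_i\rho_{6N}(H_i)$. If $n\le12N+1$, then $\rho=0$. Otherwise Theorem 4.1 with $m=2N+1$ gives $\rho^N\le3\epsilon$. In both cases $\rho^{2N}\le\epsilon$, so $T(\epsilon)\le8N$.

For fixed $\epsilon$, the least $t\ge1$ with $\rho_q(H)^t\le\epsilon$ is of order $\sqrt{\kappa_q(H)}$. Lemma 3.1 gives the last assertion. ■

**Corollary 4.2** *For every $k\ge2$ there are $k$ old weights and a current weight, of order $n=2k^2$, for which every deterministic method needs at least $k/18$ calls to guarantee accuracy $1/9$, while Algorithm 3.1 halves the root mean square error every 9 calls.*

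**Proof:** Let $G=I$ and divide the indices into $2k$ groups of size $k$. Let $H_i$ have entries $k$ on group $2i-1$, entries $1/k$ on group $2i$, and entries 1 elsewhere. The uniform distribution on $H_1,\dots,H_k$ has $\mu(\pi)\le3/2$, and Theorem 3.1 applies with $q=0$. For $q<k$ we have $\rho_q(H_i)^t\ge1-2t/(k+1)$. Hence $T(1/9)\ge4k/9$, and Corollary 4.1 applies. ■

## 5 Randomized Methods

Against a randomized method, the matrix must be chosen in advance. We build it from a strategy of the column player and a Gaussian matrix. Throughout this section, $G=I$.

### 5.1 The Matrix

The first lemma finds two subspaces that every old weight scales very differently.

**Lemma 5.1** *There is an absolute constant $c_1>0$ with the following property. Suppose that $\ln 2k\le c_1\mathcal R$ and that $d$ is an integer with $1\le d\le c_1\mathcal R$. Then there are a partition $\mathcal J_1,\mathcal J_2$ of the indices and matrices $U_1,U_2\in\Re^{n\times d}$ with orthonormal columns, supported on $\mathcal J_1$ and $\mathcal J_2$ respectively, such that $\Lambda_i=U_1^TH_iU_1$ and $\Lambda_i'=U_2^TH_i^{-1}U_2$ satisfy*

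$$\lambda_{\min}(\Lambda_i)\,\lambda_{\min}(\Lambda_i')\ge L^2\quad\text{for all } i,\qquad L=\mathcal R/16. \tag{8}$$

**Proof:** Taking $c_1$ small, we have $\mathcal R\ge12$. Let $q=\lfloor\mathcal R/6\rfloor$, and note that $\mathcal R\le n+1$. Every $\pi$ on $\mathcal K_{3q}$ has $\mu(\pi)\ge\mathcal R/2$. Thus the convex hull of the vectors $\phi(K)$, $K\in\mathcal K_{3q}$, misses the open convex set $\{v:\max_jv_j<\mathcal R/2\}$. A separating hyperplane gives a probability vector $p$ with

$$\sum_jp_j\phi_j(K)\ge\mathcal R/2\qquad\text{for all }K\in\mathcal K_{3q}. \tag{9}$$

Obtain $\bar p$ from $p$ by setting to zero the entries larger than $1/q$. There are fewer than $q$ of them. For $v\ge0$, let $\operatorname{tail}(v)$ be the sum of all but the $q$ largest entries. Put $a_i=\operatorname{tail}(H_i\bar p)$ and $a_i'=\operatorname{tail}(H_i^{-1}\bar p)$. Let $\mathcal Q$ consist of the indices set to zero and those omitted from the two tails. Then (9) gives $\mathcal R/2\le1+\frac12(\theta a_i+a_i'/\theta)$ for every $\theta>0$. Hence

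$$\sqrt{a_ia_i'}\ge\mathcal R/4. \tag{10}$$

Assign each index independently to $\mathcal J_1$ or $\mathcal J_2$ with equal probability. Let $g_1,\dots,g_n\in\Re^d$ be independent standard Gaussian vectors, and set $\Gamma_l(v)=\sum_{j\in\mathcal J_l}v_jg_jg_j^T$. If $0\le v_j\le\sigma/q$ and $\sum_jv_j\le\sigma$, then

$$\Big\|\Gamma_l(v)-\tfrac12\Big(\sum_jv_j\Big)I\Big\|\le\frac\sigma4 \tag{11}$$

except with probability $2\cdot9^de^{-cq}$, where $c>0$ is absolute. Indeed, $\sum_jv_j^2\le\sigma^2/q$, so Bernstein's inequality bounds by $2e^{-cq}$ the probability of a deviation $\sigma/8$ in the quadratic form at a fixed unit vector. A $1/4$-net of the sphere with at most $9^d$ points then gives (11); see [15, Chapters 2 and 4].

For $v=\bar p$ and $\sigma=1$, (11) gives $\Gamma_l(\bar p)\preceq I$. For a general $v\ge0$, cap its entries at the $q$-th largest one. The capped vector has sum $\sigma\ge\operatorname{tail}(v)$ and entries at most $\sigma/q$. Applied to it, (11) gives $\Gamma_l(v)\succeq\frac14\operatorname{tail}(v)I$. For small $c_1$, a union bound over $2k+2$ events yields an outcome with

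$$\Gamma_1(\bar p),\ \Gamma_2(\bar p)\preceq I,\qquad\Gamma_1(H_i\bar p)\succeq\tfrac14a_iI,\qquad\Gamma_2(H_i^{-1}\bar p)\succeq\tfrac14a_i'I.$$

The matrix with rows $\sqrt{\bar p_j}\,g_j^T$ for $j\in\mathcal J_l$, and zero rows elsewhere, therefore has rank $d$. Let $U_l$ be an orthonormal basis of its range. Then $\Lambda_i\succeq\frac14a_iI$ and $\Lambda_i'\succeq\frac14a_i'I$, and (10) gives (8). ■

Let the columns of $U_3$ complete those of $U_2$ to an orthonormal basis of the vectors supported on $\mathcal J_2$. Let $S\in\Re^{d\times d}$ have independent Gaussian entries of mean zero and **variance $d$**. With $m=|\mathcal J_2|$, define

$$A^T=\begin{bmatrix}U_1+U_2S&U_3\end{bmatrix},\qquad\text{so that}\qquad AA^T=\begin{bmatrix}I+S^TS&0\\0&I\end{bmatrix}. \tag{12}$$

A product with $A$ or $A^T$ takes one product with $S^T$ or $S$. Consider a solve $AH_iA^T(u,t)=(b_1,b_2)$. The vector $H_i(U_2Su+U_3t)$ is supported on $\mathcal J_2$, so it equals $U_3b_2-U_2w$ for some $w$. It follows that

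$$\begin{bmatrix}\Lambda_i&-S^T\\S&\Lambda_i'\end{bmatrix}\begin{pmatrix}u\\w\end{pmatrix}=f, \tag{13}$$

where $f=(b_1,\,U_2^TH_i^{-1}U_3b_2)$, and that $t=U_3^TH_i^{-1}(U_3b_2-U_2w)$.

By a *query* we mean a product with $S$ or $S^T$, or the solution of (13) for a chosen $i$ and $f$. Every call can thus be simulated by one query.

### 5.2 Properties of the Matrix

After adaptive products, the unexplored part of a Gaussian matrix is still Gaussian. This fact underlies the lower bounds in [2] and [4]. It fails for (13), but the change in the distribution can be computed exactly. Let

$$\Delta_i(S)=\det\big(\Lambda_i+S^T(\Lambda_i')^{-1}S\big)>0.$$

**Lemma 5.2** *Suppose that a deterministic procedure makes $N<d$ queries. Almost surely, the answers determine subspaces $\mathcal V,\mathcal V'\subset\Re^d$ of dimension at most $N$, the restrictions of $S$ to $\mathcal V$ and of $S^T$ to $\mathcal V'$, and a list of at most $N$ indices $i_t$, with the following property. Given the answers, $S$ is distributed on the affine space of matrices having these restrictions, with density proportional to*

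$$\exp\big(-\|S\|_F^2/(2d)\big)\prod_t\Delta_{i_t}(S). \tag{14}$$

**Proof:** We use induction on the number of queries. A product is a linear observation, so it only restricts the density to a smaller affine space.

For a query (13), partition the system according to $\mathcal V\times\mathcal V'$ and $\mathcal V^\perp\times\mathcal V'^\perp$. Only the trailing diagonal block involves the unknown block $Z:\mathcal V^\perp\to\mathcal V'^\perp$ of $S$. The coefficient matrix has positive definite symmetric part, and so do its principal blocks and Schur complements. Eliminating the leading block gives

$$(D+J(Z))\,\xi=f',\qquad J(Z)=\begin{bmatrix}0&-Z^T\\Z&0\end{bmatrix}.$$

Here $D$ and $f'$ are known, and $D+D^T$ is positive definite. The answer to the query and $\xi=(\xi_1,\xi_2)$ determine each other. As a function of $Z$, $\det(D+J(Z))$ is a positive constant multiple of $\Delta_i(S)$.

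If $f'=0$, nothing is learned. Otherwise $\xi_1$ and $\xi_2$ are both nonzero for almost every $Z$. To see this, note that they are rational functions of $Z$. If $\xi_1$ vanished identically, the second block equation would make $\xi_2$ constant. The first would then make $Z^T\xi_2$ constant, forcing $\xi_2=0$ and $f'=0$. The argument for $\xi_2$ is symmetric.

A level set of the map $Z\mapsto\xi$ is given by $J(Z)\xi=f'-D\xi$, which prescribes $Z\xi_1$ and $Z^T\xi_2$. It is the affine space obtained by adding $\xi_1$ to $\mathcal V$ and $\xi_2$ to $\mathcal V'$. The map takes values in the ellipsoid $\xi^TD\xi=\xi^Tf'$, and its derivative is

$$E\mapsto-(D+J(Z))^{-1}J(E)\xi.$$

The factor $E\mapsto J(E)\xi=(-E^T\xi_2,\,E\xi_1)$ depends only on $\xi$ and has range $\xi^\perp$. The factor $(D+J(Z))^{-1}$ multiplies volumes in this hyperplane by

$$\frac{\|(D+J(Z))^T\xi\|}{\|\xi\|\det(D+J(Z))}=\frac{\|(D+D^T)\xi-f'\|}{\|\xi\|\det(D+J(Z))}.$$

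On each level set, the normal Jacobian is therefore a positive constant divided by $\Delta_i(S)$. By the coarea formula [8, Theorem 3.2.22], the conditional density is proportional to the previous density divided by the normal Jacobian. This appends the factor $\Delta_i(S)$ to (14). ■

We use (14) through integration by parts, as in the resolvent method of random matrix theory [14]. For $\eta\ge1$, let

$$Y_\eta=(\eta^2I+S^TS)^{-1},\quad Y_\eta'=(\eta^2I+SS^T)^{-1},\quad X_\eta=SY_\eta,\quad\tau_\eta=\operatorname{tr}Y_\eta=\operatorname{tr}Y_\eta'.$$

We omit the subscript when $\eta=1$. The derivative of $X_\eta$ in the direction $E$ is $\eta^2Y_\eta'EY_\eta-X_\eta E^TX_\eta$. For fixed orthogonal projections $P$ and $P'$, the divergence of $X_\eta$ along the subspace $\{P'EP:E\in\Re^{d\times d}\}$ is therefore

$$\eta^2\operatorname{tr}(P'Y_\eta')\operatorname{tr}(PY_\eta)-\|P'X_\eta P\|_F^2. \tag{15}$$

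The vector fields used below are bounded and have bounded derivatives. Since (14) is a Gaussian density times a polynomial, no boundary terms arise.

**Lemma 5.3** *For $\eta\ge1$, $(\mathbb E\tau_\eta^4)^{1/4}\le3/\eta$. Moreover, $(\mathbb E\|X\|_*^2)^{1/2}\le25+12\log_2d$.*

**Proof:** We have $\nabla\tau_\eta=-2SY_\eta^2$, $\|X_\eta\|_F^2\le\tau_\eta$ and $\operatorname{tr}(S^TSY_\eta^3)\le\tau_\eta$. By (15) with $P=P'=I$, the divergence of $\tau_\eta^2X_\eta$ is at least $\eta^2\tau_\eta^4-\tau_\eta^3-4\tau_\eta^2$. By Gaussian integration by parts, the mean of this divergence is $d^{-1}\mathbb E[\tau_\eta^2\langle X_\eta,S\rangle]\le\m\mathbb E\tau_\eta^2$. Thus

$$\eta^2\,\mathbb E\tau_\eta^4\le\mathbb E\tau_\eta^3+5\,\mathbb E\tau_\eta^2.$$

Hence $x=\eta(\mathbb E\tau_\eta^4)^{1/4}$ satisfies $x^4\le x^3+5x^2$, and $x\le3$.

Each singular value $\sigma$ of $S$ contributes $\sigma/(1+\sigma^2)$ to $\|X\|_*$. If $\sigma>d$, this is at most $1/d$. Otherwise it is at most $4\eta/(\eta^2+\sigma^2)$, where $\eta\le2d$ is the least power of two with $\eta\ge\max\{1,\sigma\}$. Therefore $\|X\|_*\le1+4\sum_\eta\eta\tau_\eta$, with at most $\log_2d+2$ terms in the sum. The second assertion follows from the first. ■

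The next lemma says that a small number of queries cannot locate all the dominant directions of $Y$.

**Lemma 5.4** *There is an absolute constant $c_2>0$ with the following property. Let (8) hold, with $d\ge24$ and $d^2\ln d\le c_2L^2$. Suppose that a deterministic procedure makes at most $d/8$ queries and returns at most $d/8$ vectors in $\Re^d$. If $P_0$ is the orthogonal projection onto the complement of their span, then*

$$\mathbb E\operatorname{tr}(P_0Y)\ge1/432.$$

**Proof:** Take $\mathcal V,\mathcal V'$ from Lemma 5.2. Let $P'$ project onto $\mathcal V'^\perp$. Let $P$ project onto the vectors orthogonal to $\mathcal V$, to $S^T\mathcal V'$ and to the returned vectors. Both projections are determined by the answers, and

$$P\preceq P_0,\qquad\operatorname{tr}P\ge5d/8,\qquad P'SP=SP.$$

The directions $P'EP$ are tangent to the affine space in Lemma 5.2. The gradient of the logarithm of (14) is $-S/d+B$, where

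$$B=\sum_t2(\Lambda_{i_t}')^{-1}S\big(\Lambda_{i_t}+S^T(\Lambda_{i_t}')^{-1}S\big)^{-1}.$$

By (8), $\|B\|\le d\|S\|/(4L^2)$. Integrate by parts conditionally on the answers, use (15), and then average over the answers. This gives

$$\frac1d\,\mathbb E\langle P'XP,S\rangle=\mathbb E\big[\operatorname{tr}(P'Y')\operatorname{tr}(PY)-\|P'XP\|_F^2+\langle P'XP,B\rangle\big]. \tag{16}$$

Since $\langle P'XP,S\rangle=\langle X,SP\rangle=\operatorname{tr}P-\operatorname{tr}(PY)$, the left side is at least $5/8-3/d\ge1/2$.

A standard Gaussian matrix of order $d$ has expected norm at most $2\sqrt d$ [15, Chapter 7], and its norm has variance at most 1 by the Gaussian Poincaré inequality. Hence $\mathbb E\|S\|^2\le9d^2$. By Lemma 5.3,

$$\mathbb E\langle P'XP,B\rangle\le\mathbb E\big[\|X\|_*\|B\|\big]\le\frac{3d^2(25+12\log_2d)}{4L^2}\le\frac14$$

if $c_2$ is small enough.

Put $\zeta=\operatorname{tr}(PY)$. Since $\operatorname{tr}(P'Y')\le\tau$ and $0\le\zeta\le\tau$, equation (16) yields

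$$\frac14\le\mathbb E[\tau\zeta]\le\mathbb E[\tau^{3/2}\zeta^{1/2}]\le\sqrt{27\,\mathbb E\zeta}.$$

The result follows from $\zeta\le\operatorname{tr}(P_0Y)$. ■

### 5.3 The Lower Bound

A fast method for (1), applied to a constant number of random right hand sides, would contradict Lemma 5.4.

**Theorem 5.1** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $G,H_1,\dots,H_k$ be any weights with $\mathcal R\ge C\ln2k$. Then there is an $m$ such that every randomized method that reaches accuracy $\epsilon_0$ with probability at least $1/2$, for each $A\in\Re^{m\times n}$ of rank $m$ and each $h$, makes in the worst case at least*

$$c\,\mathcal R/\sqrt{\ln\mathcal R}$$

*calls.*

**Proof:** Choose $\eta\ge1$, and then positive integers $g,r$ and a number $\epsilon_0>0$, such that

$$\frac3\eta+3\eta\sqrt{\frac6g}+3\sqrt{\eta(\epsilon_0^2+2^{-r})}<\frac1{432}. \tag{17}$$

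These are absolute constants. Let $d=\lfloor c_3\mathcal R/\sqrt{\ln\mathcal R}\rfloor$. If $c_3$ is small and then $C$ is large, the hypotheses on $d$ and $k$ in Lemmas 5.1 and 5.4 hold, and $d\ge8gr$. Take $A$ from (12). Suppose that the method makes at most $d/(8gr)$ calls.

Let $b_1,\dots,b_g\in\Re^d$ be independent standard Gaussian vectors, independent of $S$. For $h=U_1b_l$, equation (12) gives

$$U_1^Ts_*=Yb_l,\qquad\|s_*\|^2=b_l^TYb_l.$$

Run the method $r$ times on each of these $g$ problems, with independent seeds, and return $U_1^Ts$ for every output $s$. This procedure makes at most $d/8$ queries and returns $gr\le d/8$ vectors. Fixing the seeds and the $b_l$, applying Lemma 5.4 and averaging, we obtain

$$\mathbb E\operatorname{tr}(P_0Y)\ge1/432. \tag{18}$$

We now bound this quantity from above. If one of the runs for $b_l$ succeeds, then $\|P_0Yb_l\|^2\le\epsilon_0^2\,b_l^TYb_l$. In every case $\|P_0Yb_l\|^2\le b_l^TYb_l$, because $Y\preceq I$. Given $S$ and $b_l$, all $r$ runs fail with probability at most $2^{-r}$. Hence, by Lemma 5.3,

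$$\mathbb E\|P_0Yb_l\|^2\le3(\epsilon_0^2+2^{-r}). \tag{19}$$

Let $F=\eta^2Y_\eta\preceq I$ and $\Sigma=g^{-1}\sum_lb_lb_l^T$. Lemma 5.3 gives $\mathbb E(\operatorname{tr}F)^2\le9\eta^2$. Since $Y(I-F)\preceq Y_\eta$,

$$\operatorname{tr}(P_0Y)\le\tau_\eta+\operatorname{tr}\big(P_0Y(I-\Sigma)F\big)+\frac1g\sum_l(Fb_l)^TP_0Yb_l. \tag{20}$$

The first term on the right has mean at most $3/\eta$.

The second is at most $\|Y(I-\Sigma)F^{1/2}\|_F\sqrt{\operatorname{tr}F}$. The formula for Gaussian fourth moments gives

$$\mathbb E\big[\|Y(I-\Sigma)F^{1/2}\|_F^2\mid S\big]=\frac{\operatorname{tr}(Y^2)\operatorname{tr}F+\operatorname{tr}(Y^2F)}{g}\le\frac{2\tau\operatorname{tr}F}{g}.$$

Thus the second term has mean at most $\sqrt{2/g}\;\mathbb E[\sqrt\tau\,\operatorname{tr}F]\le3\eta\sqrt{6/g}$.

Finally, $\mathbb E\|Fb_l\|^2\le\mathbb E\operatorname{tr}F\le3\eta$. By (19), the third term has mean at most $3\sqrt{\eta(\epsilon_0^2+2^{-r})}$.

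These three bounds and (17) contradict (18). The method must therefore make more than $d/(8gr)$ calls. ■

## 6 Final Remarks

In the black-box model, the preconditioners of [1] are optimal up to a constant for deterministic methods, however many factorizations are stored. Additional factorizations can help a randomized method when different old weights are inaccurate in different columns. At accuracy $\epsilon_0$, Theorems 3.1 and 5.1 show that Algorithm 3.1, with a nearly optimal $\pi$, is within a factor $O(\sqrt{\log\mathcal R}+\log2k)$ of the best possible cost for all weights. The term $\log2k$ covers the case excluded in Theorem 5.1.

We have not removed the factor $\sqrt{\log\mathcal R}$ or determined the optimal dependence on $\epsilon$ for randomized methods. The lower bounds do not apply to methods that exploit the sparsity of $A$ or read the entries of the triangular factors. The upper bounds count calls only, and so omit the choice of $\pi$ and the dense work in the low rank correction. How much smaller $\mathcal R$ is than $\mathcal D$ for the weights of practical interior-point computations remains to be tested.
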